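# A lexicographic proof of the characterization of antichain families for preemptive and non-preemptive RCPSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the antichain model of the RCPSP (Resource Constrained Project Scheduling Problem), a family of antichains yields a schedule only if it can be sequenced with respect to the precedence and non-preemption constraints. Damay, Quilliot and Sanlaville characterized these families, for an arbitrary set of non-preemptive activities. In this paper, their theorem is given a short and self-contained proof, based on the lexicographic method of Hell and Huang. The sequence is defined at once by a formula, and only oriented triangles have to be excluded. Their connexity theorem is also reproved, for positive processing times and activities that individually respect the resource capacities.

**Keywords:** Scheduling, Resource Constrained Project, Preemption, Consecutive Ones Property, Lexicographic Orientation.

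## 1 Introduction

This paper deals with the Resource Constrained Project Scheduling Problem (RCPSP), in which activities linked by precedence constraints compete for renewable resources. The activities of a given set $I$ may not be interrupted, while the others may.

Mingozzi et al. [10] proposed a linear relaxation with one variable for each set of activities that can run together (valid antichain). To turn a solution into a schedule, its antichains must be listed so that precedences are respected and each activity of $I$ occupies consecutive positions. The main theorem of Damay, Quilliot and Sanlaville [3, Theorem 2.7] tells exactly when this is possible, in terms of equivalence classes of directed pairs of antichains. Their proof, which they trace back to [2] and [11], adds classes one at a time to a partial relation. To justify each addition, it considers two shortest oriented cycles, reroutes both with a Triangle Lemma, and concatenates the resulting paths.

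Without precedence constraints, the theorem is McConnell's characterization of the consecutive ones property [9] (see also [8]). With them, the existence of a sequence can be decided by reordering a PQ-tree, as in Klavík et al. [7]. Fekete, Köhler and Teich [4] obtained an analogous characterization for transitive orientations through modular decomposition.

The approach followed here is the lexicographic method of Hell and Huang [6]. They orient each implication class of a comparability graph according to its least pair, and exclude an extremal oriented triangle by moving it along a class. Bang-Jensen, Huang and Zhu [1, Theorem 4.4] complete partial orientations of proper interval graphs by starting this method from a numbering in which the prescribed arcs go forward. Both ideas are borrowed here. Our contribution is to show that they prove the whole theorem of [3], a use which to our knowledge is new. The proof needs no iterated extension, no analysis of long cycles and no decomposition theorem, and it relies on none of the results cited above.

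In section 2, the model is recalled and the theorem is proved. Section 3 describes the resulting construction, and some remarks close the paper. The connexity theorem [3, Theorem 2.4] is treated in the appendix.

## 2 The antichain model

### 2.1 Notations and definitions

The definitions are those of [3]. Let $V=\{1,\dots,n\}$ be the set of activities, $E$ their precedence relation (a strict partial order), and $I\subseteq V$ the set of non-preemptive activities. An *antichain* is a subset of $V$ containing no two activities related by $E$. It is *valid* if its total requirement of each resource is within capacity. We write $a\prec b$ if $(i,j)\in E$ for some $i\in a$ and $j\in b$. An antichain never satisfies $a\prec a$.

A sequence $(a_1,\dots,a_L)$ of valid antichains is *ordered* if $a_{l'}\not\prec a_l$ whenever $l<l'$. It is *$I$-consecutive* if, for each $i\in I$, the terms containing $i$ are consecutive. It is *$I$-candidate* if it has both properties. A family $f$ of valid antichains is *$I$-candidate* if its members can be listed as an $I$-candidate sequence. The restriction of $\prec$ to $f$ is denoted by $\prec_f$.

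**Definition 1 (relation $R_I$)** *For directed pairs of antichains of $f$, $(a,b)\,R_I\,(a',b')$ holds in the following three cases:*

*i) $(a,b)=(a',b')$;*

*ii) $a=a'$, and some $i\in I$ belongs to $b$ and $b'$ but not to $a$;*

*iii) $b=b'$, and some $i\in I$ belongs to $a$ and $a'$ but not to $b$.*

The transitive closure of $R_I$ is an equivalence relation, and $\mathcal C(a,b)$ denotes the *class* of $(a,b)$. A pair $(a,a)$ is alone in its class, so only pairs of distinct antichains are considered from now on. Since reversal exchanges cases ii) and iii),
$$(x,y)\in\mathcal C(a,b)\iff (y,x)\in\mathcal C(b,a). \tag{1}$$
Finally, $\prec_f^I$ is the union of the classes of all pairs of $\prec_f$.

### 2.2 Coherent tournaments

A *tournament* on $f$ contains exactly one of the arcs $a\to b$ and $b\to a$ for any two distinct $a,b\in f$. A tournament without oriented triangle is transitive. We identify it with the sequence in which $a$ comes before $b$ when $a\to b$.

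A tournament is said to be *coherent* if its set of arcs is a union of classes. By Definition 1, this amounts to the following condition:

$(*)$ *if an activity of $I$ belongs to $t$ and $t'$ but not to $s$, then $s\to t\iff s\to t'$.*

In a sequence, this equivalence fails exactly when $s$ lies between $t$ and $t'$. Hence **the $I$-candidate sequences of $f$ are the coherent tournaments that contain $\prec_f$ and have no oriented triangle.**

Only one lemma is needed. It is a simple relative of the triangle lemmas of [3] and [5], in the form used in [6].

**Lemma 2.1 (Transport Lemma)** *In a coherent tournament, if $u\to v\to w\to u$ and $(x,y)\in\mathcal C(u,v)$, then $x\to y\to w\to x$.*

**Proof.** By induction, it suffices to consider one step of $R_I$ of type ii) or iii). Such a step keeps one end $s$ of the pair $(u,v)$ and replaces the other end $t$ by $t'$, where some $i\in I$ belongs to $t$ and $t'$ but not to $s$.

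In the oriented triangle, exactly one of $s\to t$ and $s\to w$ holds, so $i\notin w$ by $(*)$. Thus $i$ belongs to neither $s$ nor $w$. By $(*)$ again, $t'$ is joined to both of them in the same directions as $t$, and it replaces $t$ in the triangle. ■

### 2.3 Characterization of $I$-candidate families

**Theorem 2.2 (Characterization theorem [3])** *For any $I\subseteq V$, a family $f$ of valid antichains is $I$-candidate if and only if it satisfies the two conditions below:*

- $C_1$) *$(b,a)\notin\mathcal C(a,b)$ whenever $a\ne b$ and neither $(a,b)$ nor $(b,a)$ is in $\prec_f^I$;*
- $C_2$) *the graph $(f,\prec_f^I)$ has no oriented cycle (two opposite arcs count as a cycle).*

**Proof.** ($\Rightarrow$): An $I$-candidate sequence is a coherent tournament containing $\prec_f$. It therefore contains $\prec_f^I$, which gives $C_2$. It contains one of $(a,b)$ and $(b,a)$, with its whole class, and not the other, which gives $C_1$.

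($\Leftarrow$): Note first that $\mathcal C(a,b)\neq\mathcal C(b,a)$ for all $a\ne b$. Otherwise $C_1$ would put one of the two pairs, hence both, in $\prec_f^I$, against $C_2$.

By $C_2$, there is a total order $<$ on $f$ containing $\prec_f^I$. Compare pairs lexicographically with respect to $<$, let $m(a,b)$ be the least pair of $\mathcal C(a,b)$, and set
$$a\to b\iff m(a,b)<m(b,a). \tag{2}$$
This is a tournament, because distinct classes have distinct least pairs. It is coherent, because by (1) both $m(a,b)$ and $m(b,a)$ depend only on the class of $(a,b)$.

*It contains $\prec_f$.* Let $a\prec_f b$ and $m(b,a)=(y,x)$. By (1), $(x,y)$ is in $\mathcal C(a,b)$, hence in $\prec_f^I$, so $x<y$. Therefore
$$m(a,b)\le(x,y)<(y,x)=m(b,a).$$

*It has no oriented triangle.* Otherwise, let $a$ be the least antichain lying on an oriented triangle, say $a\to b\to c\to a$, and let $(x,y)=m(c,a)$. Since $c\to a$, we have
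$$(x,y)<m(a,c)\le(a,c),$$
so $x\le a$. The Transport Lemma, applied to $c\to a\to b\to c$, gives $x\to y\to b\to x$. The choice of $a$ then forces $x=a$. Hence $b\to a$, which contradicts $a\to b$.

The tournament (2) is thus an $I$-candidate sequence of $f$. ■

In the preemptive case ($I=\emptyset$), each class is a single pair, and (2) returns the topological order $<$ itself. In general, (2) corrects this order so as to make it $I$-consecutive.

## 3 Building of $I$-candidate sequences

The proof gives the following construction:

1. Compute the classes and $\prec_f^I$. Reject $f$ if some class contains a pair and its reverse.
2. Compute a topological order $<$ of $(f,\prec_f^I)$. Reject $f$ if there is none.
3. Orient all pairs by (2), and list the antichains by decreasing outdegree.

No cycle has to be looked for after step 2.

As an example, take $I=V=\{1,\dots,5\}$, $E=\{(3,5)\}$, no resource constraint, and
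$$a_1=\{1,2\},\qquad a_2=\{3\},\qquad a_3=\{2,4\},\qquad a_4=\{5\}.$$
Up to reversal, the classes with more than one pair are $\{(a_1,a_2),(a_3,a_2)\}$ and $\{(a_1,a_4),(a_3,a_4)\}$. The only arc of $\prec_f^I$ is $(a_2,a_4)$. The order $a_1<a_2<a_3<a_4$ is topological, but it interrupts activity 2. Since $m(a_3,a_2)=(a_1,a_2)$ and $m(a_2,a_3)=(a_2,a_1)$, rule (2) puts $a_3$ before $a_2$. The result is the $I$-candidate sequence $(a_1,a_3,a_2,a_4)$.

An arbitrary orientation of the classes would not do. Those of $(a_1,a_2)$, $(a_2,a_4)$, $(a_4,a_1)$ and $(a_1,a_3)$ form a coherent tournament that contains $\prec_f$ and has an oriented triangle.

## 4 Concluding remarks

The Characterization theorem reduces to one formula and one lemma on triangles. The proof uses only that $f$ is a finite set, that each $i\in I$ marks a subset of $f$, and that $\prec_f$ is an irreflexive relation. It therefore applies unchanged to the columns of any 0/1 matrix subject to precedence constraints. When there are no such constraints, it proves McConnell's result [9] that a consecutive ones ordering exists if and only if no pair of distinct columns is equivalent to its reverse.

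## Appendix: Proof of the connexity theorem

Assume that the vector $\mathbf p$ of processing times is positive and that every singleton $\{i\}$ is valid. Let $A$ be the incidence matrix between activities and valid antichains. The constraints of the linear program $\mathcal P$ of [3], [10] are
$$A\mathbf z-\mathbf s=\mathbf p,\qquad \mathbf z,\mathbf s\ge0.$$
Its *equality form*, for which the proof in [3] is written, has no slack columns. A *Simplex pivoting* is an exchange of one column between two feasible bases, with a positive pivot element. The reverse exchange is also a pivoting.

The set $\mathcal S_I$ consists of the basis solutions of $\mathcal P$ for which $\{a: z_a>0\}$ is $I$-candidate. Call a feasible basis *admissible* if its antichains form an $I$-candidate family. Deleting terms keeps a sequence $I$-candidate, so an admissible basis of $\mathcal P$ has its solution in $\mathcal S_I$. Conversely, each element of $\mathcal S_I$ has an admissible basis, obtained by completing its columns of positive value with slack columns.

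**Theorem A.1 (Connexity theorem [3])** *Under the above assumptions, in $\mathcal P$ as in its equality form, any two admissible bases are linked by Simplex pivotings through admissible bases. In particular, $\mathcal S_I$ is connected.*

The target basis, the splitting of an antichain and the use of a perturbation come from [3]. Here the perturbation is made only once, and a plain induction replaces the doubly extremal counterexample. Sequences may now contain repeated terms.

**Lemma A.2 (Insertion Lemma)** *Insert a set $c$ into an $I$-candidate sequence. Suppose that $c$ is contained in one of its neighbours $b$, and contains the intersection of its two neighbours (a missing neighbour counts as empty). Then the new sequence is $I$-candidate.*

**Proof.** As a subset of $b$, the set $c$ is a valid antichain, and it is unrelated to $b$ by $\prec$. Any other term $d$ lies on the same side of $c$ as of $b$. Moreover, $c\prec d$ implies $b\prec d$, and $d\prec c$ implies $d\prec b$. So the sequence stays ordered. An activity of $c$ also belongs to the adjacent term $b$, and an activity outside $c$ does not belong to both neighbours. So the sequence stays $I$-consecutive. ■

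**Proof of Theorem A.1.** The singletons form an admissible basis $B_0$, as is seen by listing them in a topological order of $E$. It suffices to link any admissible basis $B$ to $B_0$.

Choose $\mathbf q$ in the cone generated by $B$, outside every proper subspace spanned by columns. Take it so close to $\mathbf p$ that $\mathbf q>0$ and every basis feasible for $\mathbf q$ is feasible for $\mathbf p$. This is possible because the cone has full dimension and contains $\mathbf p$, and there are finitely many bases. A pivoting for $\mathbf q$ is then a pivoting for $\mathbf p$, so we may work with the right-hand side $\mathbf q$, for which no basis is degenerate. For any set $J$ of columns:

(a) If $\mathbf q$ is in the cone of $J$, then $J$ contains a feasible basis. Indeed, $\mathbf q$ is in the cone of some independent columns of $J$, and there must be $n$ of them.

(b) Any two feasible bases $B',B''\subseteq J$ are linked by pivotings inside $J$. Indeed, run the Simplex on $J$ from $B'$, minimizing the sum of the variables outside $B''$. It reaches the value 0, and the basis is then $B''$, since all basic variables are positive.

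Let $\sigma=(\pi,a_1,\dots,a_L)$ be an $I$-candidate sequence of nonempty antichains, where $\pi$ is a possibly empty sequence of singletons. Let $J(\sigma)$ consist of the columns of $\sigma$ and the slack columns, if any. All feasible bases in $J(\sigma)$ are admissible. We show by induction on $\sum_l|a_l|$ that any such basis $B'$ is linked to $B_0$. The theorem follows by taking for $\sigma$ the antichains of $B$, with $\pi$ empty.

If $L=0$, every singleton occurs in $\pi$ because $\mathbf q>0$. So $B_0\subseteq J(\sigma)$, and (b) applies.

Otherwise choose $i\in a_1$, taking $i=j$ if $\pi$ ends with $\{j\}$ and $j\in a_1$. Let $a_\lambda$ be the last term containing $i$. By the Insertion Lemma, used twice, the sequence
$$\sigma^+=(\pi,\{i\},a_1,\dots,a_\lambda,\ a_\lambda\setminus\{i\},\ a_{\lambda+1},\dots,a_L)$$
is $I$-candidate, the term $a_\lambda\setminus\{i\}$ being omitted if empty. Let $\sigma'$ be obtained from $\sigma^+$ by deleting the term $a_\lambda$.

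The column of $a_\lambda$ is the sum of those of $\{i\}$ and $a_\lambda\setminus\{i\}$. Hence the cone of $J(\sigma')$ contains that of $J(\sigma)$, and by (a), $J(\sigma')$ contains a feasible basis $B''$. By (b), $B'$ and $B''$ are linked inside $J(\sigma^+)$, so through admissible bases. With the prefix $(\pi,\{i\})$, the sum associated to $\sigma'$ is smaller by one, and induction links $B''$ to $B_0$. ■
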